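\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The optimal missing factor in Talagrand's inequality\\ for martingales with bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sums of independent bounded random variables, Talagrand's inequality improves the Chernoff bound at $x$ standard deviations by a factor close to the normalized Mills ratio $\Theta(x)$. We find the best possible factor for martingales with differences bounded by $1$ and constant quadratic characteristic $\sigma^2$. As $\sigma\to\infty$ and $0\le x=o(\sigma)$, it is equivalent to $\Theta(x)U(x^3/(3\sigma))$, where $U$ is given by the extinction threshold of a reaction--diffusion equation. For $\sigma^{1/3}\ll x\ll\sigma$ the factor has order $\sqrt{x/\sigma}$ instead of $1/x$. The same function $U$ gives the best factor for classes with prescribed higher conditional cumulants. At any given rational value of $x/\sigma$ in $(0,1)$, we also construct a stationary, exponentially mixing example that attains its Chernoff bound up to a constant for every sample size.
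\end{abstract}

\section{Introduction}

Let $(\xi_i,\F_i)_{i=1,\dots,n}$ be martingale differences, with $\F_0$ trivial. Put $S_k=\sum_{i\le k}\xi_i$, $v_i=\EE(\xi_i^2|\F_{i-1})$ and $\langle S\rangle_k=\sum_{i\le k}v_i$. We suppose that $|\xi_i|\le1$ and that $\langle S\rangle_n=\sigma^2$ is a positive constant. Sums of independent centered random variables (r.v.s) bounded by $1$ are the basic example. The inequalities of Bennett \cite{Be62} and Hoeffding \cite{Ho63} start from the Chernoff bound, and the loss in this first step is measured by the \emph{missing factor}
\begin{equation}\label{defR}
R(x)=\frac{\PP(S_n\ge x\sigma)}{\inf_{\lambda\ge0}\EE e^{\lambda(S_n-x\sigma)}}\le1,\qquad x\ge0 .
\end{equation}
For a normal r.v.\ this ratio equals
\[
\Theta(x)=\big(1-\Phi(x)\big)e^{x^2/2},
\]
where $\Phi$ is the standard normal distribution function. The function $\Theta(x)$ has order $1/(1+x)$, and it is equivalent to $1/(\sqrt{2\pi}x)$ as $x\to\infty$.

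For independent summands the missing factor is well understood. In the identically distributed case its study goes back to Cram\'er \cite{Cr38} and to Bahadur and Ranga Rao \cite{BR60}. Talagrand \cite{Ta95} proved that, with an absolute constant $C$,
\begin{equation}\label{tal}
R(x)\le\Theta(x)+\frac C\sigma,\qquad 0\le x\le\frac\sigma C .
\end{equation}
Fan, Grama and Liu \cite{FGL12} added the matching lower bound and gave explicit constants. In particular, for independent summands and $\sigma\to\infty$,
\begin{equation}\label{fgl}
R(x)=\Theta(x)\big(1+o(1)\big),\qquad 0\le x=o(\sigma).
\end{equation}

Two kinds of results are available for martingales. The first compares the tail with that of an extremal sum. Bentkus \cite{Be04} obtained such a comparison, up to the constant $e^2/2$, when the $v_i$ have deterministic upper bounds. This restores the missing factor in Hoeffding's bound, but it does not control \eqref{defR}, because the moment generating function of a given martingale may be much smaller than the extremal one. The second kind compares the tail with the normal tail. Grama and Haeusler \cite{GH00}, in a shorter range, and Fan, Grama and Liu \cite[Theorems 2.1 and 2.2]{FGL13} proved that
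\begin{equation}\label{cramer}
\bigg|\log\frac{\PP(S_n\ge x\sigma)}{1-\Phi(x)}\bigg|\le C\,\frac{x^3+(1+x)\log\sigma}{\sigma},
\qquad \sigma\ge C,\quad 0\le x\le\frac\sigma C .
\end{equation}
(They state this for the two strict tails, which implies the form above.) See Fan and Shao \cite{FS24} for extensions to a random $\langle S\rangle_n$. From \eqref{cramer} one gets \eqref{fgl} for $x=o(\sigma^{1/3})$. For $x\ge\sigma^{1/3}$ one gets only $R(x)\le\Theta(x)e^{Cx^3/\sigma}$, which is trivial once $x^3/\sigma$ exceeds a multiple of $\log\sigma$.

We determine how much of \eqref{tal} and \eqref{fgl} survives without independence. Let $M(x,\sigma)$ be the supremum of $R(x)$ over all $n$ and all martingales as above. Theorem \ref{th1} states that, as $\sigma\to\infty$,
\begin{equation}\label{intro1}
M(x,\sigma)=\Theta(x)\,U\Big(\frac{x^3}{3\sigma}\Big)\big(1+o(1)\big),\qquad 0\le x=o(\sigma),
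\end{equation}
where the function $U$ is defined through the equation $\partial_tu=\frac12\partial_y^2u+u^+$. In particular,
\begin{equation}\label{intro2}
M(x,\sigma)\sim c_*\sqrt{\frac{x}{3\sigma}}\qquad\mbox{for }\ \sigma^{1/3}\ll x\ll\sigma,
\end{equation}
where $c_*\in[\sqrt2/4,\sqrt2/\pi]$ is the threshold between extinction and ignition for this equation. So the best factor decreases only until it reaches the order $\sigma^{-1/3}$, and then it grows again.

The martingales that attain \eqref{intro2} are simple. Apart from a short final stretch, they take right-skewed steps when they are within a distance of order $(\sigma/x)^{3/2}$ from the straight line leading to $x\sigma$, and left-skewed steps otherwise. The moment generating function is then carried by paths that stay close to this line.

The phenomenon persists under much stronger assumptions. Prescribing further conditional cumulants changes the argument of $U$, but not the function itself (Theorem \ref{th2}). For instance, a choice between any two distinct bounded laws with the same mean and variance already produces it. When $x$ is proportional to $\sigma$, the factor $n^{-1/2}$ of Bahadur and Ranga Rao can be absent even for a stationary, exponentially mixing sequence with constant conditional variance (Theorem \ref{th3}).

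Our proofs use the conjugate measure for martingales, as in \cite{GH00,FGL13}. Under this measure we prove a local limit estimate by Lindeberg's method with Gaussian smoothing, in the manner of Bolthausen \cite{Bo82}. His lower bounds also use step laws that depend on the current position. The extremal problem then becomes a control problem, which we solve by a verification argument of the kind used by Peng \cite{Pe08} for nonlinear central limit theorems. Thresholds between extinction and propagation for ignition equations were studied by Kanel' \cite{Ka64} and Zlato\v s \cite{Zl06}. Our nonlinearity and initial datum are unbounded, so we prove the facts that we need.

Section \ref{sec2} contains the statements, and Section \ref{sec3} the auxiliary estimates. Theorems \ref{th1} and \ref{th2} are proved in Section \ref{sec4}, and Theorem \ref{th3} in Section \ref{sec5}.

We write $a^+=\max\{a,0\}$, $p_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$ and $G_tf=p_t*f$. The notation $a\sim b$ means $a/b\to1$, and $a\ll b$ means $a/b\to0$. The letter $C$ denotes constants that may change from line to line. Terms $O(\cdot)$ and $o(1)$ may be random, but their bounds are deterministic and do not depend on the martingale. In \eqref{defR} we set $0/0=0$.

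\section{Main Results}\label{sec2}

All martingales in this paper satisfy the following condition.
\begin{description}
\item[(A)] $|\xi_i|\le1$ for $1\le i\le n$, and $\langle S\rangle_n=\sigma^2$ almost surely for a constant $\sigma>0$.
\end{description}

We first define the function $U$. For $c\ge0$, let $u_c(t,y)$ be the solution of $\partial_tu=\frac12\partial_y^2u+u^+$ whose initial datum is a unit mass at the origin minus the constant $c$. Precisely, $u_c$ is the solution of
\begin{equation}\label{mild}
u_c(t,\cdot)=p_t-c+\int_0^tG_{t-s}\,u_c^+(s,\cdot)\,ds,\qquad t>0,
\end{equation}
obtained by successive approximations starting from $p_t-c$. By Lemma \ref{lemU} below, for each $t>0$ there is a unique $c=c(t)$ such that $u_c(t,0)=0$, and $c(t)$ is nonincreasing. Put
\[
U(t)=\sqrt{2\pi t}\;c(t),\qquad U(0)=1,\qquad c_*=\lim_{t\to\infty}c(t).
\]
The same lemma shows that $U$ is continuous on $[0,\infty)$ and that
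\begin{equation}\label{Ubounds}
1<U(t)\le\Big(\int_0^1e^{-tz^2}dz\Big)^{-1}\quad\mbox{for } t>0,\qquad\quad
\frac{\sqrt2}{4}\le c_*\le\frac{\sqrt2}{\pi}.
\end{equation}
Thus $0.353<c_*<0.451$. We do not know a closed form for $c_*$.

\begin{theorem}\label{th1}
Let $M(x,\sigma)$ be the supremum of $R(x)$ over all $n$ and all martingales satisfying (A). Then, for $x\ge0$ and $(1+x)/\sigma\to0$,
\[
M(x,\sigma)=\Theta(x)\,U\Big(\frac{x^3}{3\sigma}\Big)\big(1+o(1)\big).
\]
\end{theorem}

The lower bound comes from an explicit martingale, which depends on $x$ and $\sigma$. As a consequence we obtain the martingale form of Talagrand's inequality and its optimality.

\begin{corollary}\label{co1}
There is an absolute constant $C$ such that, under (A), for all $x\ge0$,
\begin{equation}\label{martal}
\PP(S_n\ge x\sigma)\le\bigg(\Theta(x)+C\sqrt{\frac{1+x}{\sigma}}\bigg)\inf_{\lambda\ge0}\EE e^{\lambda(S_n-x\sigma)} .
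\end{equation}
For $\sigma^{1/3}\ll x\ll\sigma$ the order of the remainder cannot be improved, since in this range $M(x,\sigma)-\Theta(x)\sim c_*\sqrt{x/(3\sigma)}$.
\end{corollary}

One may hope to recover \eqref{fgl} by restricting the conditional laws of the differences. Let $\D$ be a fixed family of centered laws on $[-1,1]$, and let $\kappa_j(\nu)$ denote the $j$th cumulant of $\nu$. We use two conditions on $\D$.
\begin{description}
\item[(B)] There are an integer $m\ge3$ and numbers $\gamma_3,\dots,\gamma_m$ and $\Delta>0$ with the following properties. For all $\nu\in\D$ and $3\le j<m$, we have $\kappa_j(\nu)=\gamma_j\kappa_2(\nu)$. Over the non-degenerate $\nu\in\D$, the ratio $\kappa_m(\nu)/\kappa_2(\nu)$ has infimum $\gamma_m$ and supremum $\gamma_m+\Delta$.
\item[(C)] Either $\D$ contains a law of every variance in $[0,1]$, or all laws in $\D$ have the same variance $v$ and $\sigma^2$ runs over the multiples of $v$.
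\end{description}
Condition (B) says that $m$ is the first order at which the normalized cumulants differ. Condition (C) only serves to reach the value $\langle S\rangle_n=\sigma^2$ exactly. Let $M_\D(x,\sigma)$ be the supremum of $R(x)$ over the martingales satisfying (A) for which the conditional law of each $\xi_i$ given $\F_{i-1}$ belongs to $\D$.

\begin{theorem}\label{th2}
Assume (B) and (C), and put
\[
T=\frac{\Delta}{m!}\,\frac{x^m}{\sigma^{m-2}} .
\]
Then, for $x\ge0$ and $(1+x)/\sigma\to0$,
\begin{equation}\label{main}
M_\D(x,\sigma)=\Theta(x)\,U(T)\big(1+o(1)\big).
\end{equation}
If in addition $T\to0$, then $R(x)=\Theta(x)(1+o(1))$ uniformly over the class. If $T\to\infty$, then
\begin{equation}\label{large}
M_\D(x,\sigma)\sim c_*\sqrt{\frac{\Delta}{m!}}\,\Big(\frac x\sigma\Big)^{m/2-1}.
\end{equation}
\end{theorem}

Since $U>1$ on $(0,\infty)$, the part of the range $x=o(\sigma)$ in which \eqref{fgl} holds for the whole class is exactly $x=o(\sigma^{1-2/m})$. Here are two particular cases.

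\begin{corollary}\label{co2}
Let $x\ge0$ and $(1+x)/\sigma\to0$.

(i) For conditionally symmetric martingales satisfying (A), the supremum of $R(x)$ is equivalent to $\Theta(x)\,U(x^4/(8\sigma^2))$.

(ii) Let $\D$ consist of two distinct centered laws on $[-1,1]$ with the same variance $v$, and let $\sigma^2=nv$. Then \eqref{main} holds, where $m$ is the first order at which their moments differ and $v\Delta$ is the absolute value of that difference.
\end{corollary}

In the last theorem a single infinite sequence serves for every $n$.

\begin{theorem}\label{th3}
For every rational $y\in(0,1/2)$ there are a constant $c_y>0$ and a strictly stationary, exponentially $\varphi$-mixing sequence of martingale differences, with $|\xi_i|\le1$ and $\EE(\xi_i^2|\F_{i-1})=1/2$, such that
\[
\PP(S_n\ge ny)\ge c_y\inf_{\lambda\ge0}\EE e^{\lambda(S_n-ny)}\qquad\mbox{for all } n\ge1.
\]
\end{theorem}

Here $\sigma^2=n/2$ and $x=2y\sigma$. For small $y$, inequality \eqref{tal} would give $R(x)=O(n^{-1/2})$ if the summands were independent. Kontoyiannis and Meyn \cite{KM03} proved Bahadur--Ranga Rao asymptotics for bounded functionals of geometrically ergodic Markov chains, at levels in a neighborhood of the mean. This is consistent with Theorem \ref{th3}, because that neighborhood depends on the chain and our sequence depends on $y$.

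\section{Auxiliary Results}\label{sec3}

We begin with equation \eqref{mild}. The bounds on $c_*$ use two standard devices for semilinear heat equations: a supersolution built from a multiple of the heat kernel (cf.\ Weissler \cite{We81}), and testing against an eigenfunction (Kaplan \cite{Kap63}).

\begin{lemma}\label{lemU}
The function $u_c(t,y)$ is even in $y$ and nonincreasing in $|y|$. It is bounded and uniformly continuous on every strip $[s,L]\times\RR$ with $0<s<L$. For $0\le c<c'$,
\begin{equation}\label{ub}
p_t\le u_c(t,\cdot)+c\le e^tp_t,\qquad c'-c\le u_c(t,\cdot)-u_{c'}(t,\cdot)\le e^t(c'-c).
\end{equation}
The function $c(t)$ is well defined, continuous and nonincreasing, and \eqref{Ubounds} holds.
\end{lemma}

\begin{proof}
The successive approximations increase. By induction they satisfy \eqref{ub}, and they are even and nonincreasing in $|y|$, because $G_t$ preserves this property. So they converge to a solution of \eqref{mild} with the same properties. From \eqref{mild} we get, for $t,r>0$,
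\begin{equation}\label{restart}
u_c(t+r,\cdot)=G_ru_c(t,\cdot)+\int_0^rG_{r-s}\,u_c^+(t+s,\cdot)\,ds .
\end{equation}
Since $\|(G_rf)'\|_\infty\le r^{-1/2}\|f\|_\infty$, this formula shows that on each strip $u_c$ is Lipschitz in $y$, and then $\frac12$-H\"older in $t$.

By \eqref{ub}, the map $c\mapsto u_c(t,0)$ is continuous and strictly decreasing, and it has a zero $c(t)\in[p_t(0),e^tp_t(0)]$. Also $|c(t')-c(t)|\le|u_{c(t)}(t',0)|$, so $c(t)$ is continuous. The integral in \eqref{mild} is strictly positive, which gives $U(t)>1$. If $u_c(t,0)\le0$, then $u_c(t,\cdot)\le0$. By \eqref{restart} and Gronwall's lemma, $u_c^+$ then vanishes at all later times. Hence $c(t)$ is nonincreasing.

For the upper bounds, fix $t$ and take $1/c=\sqrt{2\pi}\int_0^{\sqrt t}e^{-z^2}dz$. The solution of $b'(s)=b(s)-c\sqrt{2\pi s}$ with $b(0)=1$ satisfies
\[
b'(s)=e^s\Big(1-c\sqrt{2\pi}\int_0^{\sqrt s}e^{-z^2}dz\Big).
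\]
Thus $b'\ge0$ on $[0,t]$ and $b'(t)=0$. As $\sqrt{2\pi s}\,p_s\le1$, we have $(b(s)p_s-c)^+\le b'(s)p_s$ for $s\le t$. By induction, all the approximations are at most $b(s)p_s-c$ for $s\le t$. Therefore $u_c(t,0)\le b'(t)/\sqrt{2\pi t}=0$, that is, $c(t)\le c$. This is the upper bound for $U(t)$, and letting $t\to\infty$ gives $c_*\le\sqrt2/\pi$.

For the lower bound, let $\varphi(y)=\cos y$ for $|y|\le\pi/4$ and $\varphi(y)=2^{-1/2}e^{\pi/4-|y|}$ otherwise. Then $\varphi$ is positive and continuously differentiable, $\int\varphi=2\sqrt2$, and $\frac12\varphi''=(\frac12-\one_{\{|y|\le\pi/4\}})\varphi$ almost everywhere. By \eqref{mild}, the function $J(t)=\int u_c(t,y)\varphi(y)\,dy$ satisfies $J(0+)=1-2\sqrt2\,c$ and
\[
J'=\frac12J+\int\big(u_c^+-\one_{\{|y|\le\pi/4\}}u_c\big)\varphi\,dy\ge\frac12J .
\]
If $c<\sqrt2/4$, then $J(t)>0$, and hence $u_c(t,0)>0$, for all $t$. So $c_*\ge\sqrt2/4$.
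\end{proof}

Below the threshold $c_*$ the solution grows without bound.

\begin{lemma}\label{lemIgn}
If $0<c<c_*$, then $u_c(t,y)\to\infty$ as $t\to\infty$, uniformly for $y$ in bounded sets.
\end{lemma}

\begin{proof}
Put $w=u_c+c\ge0$. Since $u_{c_*}(t,0)\ge0$, inequality \eqref{ub} gives $w(t,0)\ge c_*$ for all $t$. Since $0\le u_c^+\le w$, formula \eqref{restart} and Gronwall's lemma give
\[
G_rw(t,\cdot)\le w(t+r,\cdot)\le e^rG_rw(t,\cdot).
\]
For an even function $f\ge0$ we have $G_rf(y)\ge e^{-y^2/(2r)}G_rf(0)$, because $\cosh\ge1$. Hence, for $|y|\le r$,
\[
w(t+r,y)\ge e^{-3r/2}\,w(t+r,0)\ge e^{-3r/2}c_* .
\]
Choose $r\in(0,1)$ such that $\eta=e^{-3r/2}c_*-c>0$. Then $u_c\ge\eta$ on $[1,\infty)\times[-r,r]$, and \eqref{mild} yields
\[
u_c(t,y)\ge-c+\eta\int_0^{t-1}G_s\one_{[-r,r]}(y)\,ds .
\]
For bounded $y$ and large $s$ the integrand has order $s^{-1/2}$, so the integral tends to infinity.
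\end{proof}

In the rest of this section the martingale satisfies (A), and the conditional law $\mu_i$ of $\xi_i$ belongs to a family $\D$ satisfying (B). Constants may depend on $m,\gamma_3,\dots,\gamma_m$ and $\Delta$. For small $\lambda>0$, put
\[
\psi(\lambda)=\frac{\lambda^2}2+\sum_{j=3}^m\gamma_j\frac{\lambda^j}{j!},\qquad
\rho=\frac{\Delta\lambda^m}{m!},\qquad h=\frac{\sqrt\rho}{\lambda}.
\]
Note that $h$ has order $\lambda^{m/2-1}$, so $h\le C\sqrt\lambda$.

Let $\nu\in\D$ have variance $v$. Define $a(\nu)\in[0,1]$ by $\kappa_m(\nu)=(\gamma_m+a(\nu)\Delta)v$, with $a(\nu)=0$ if $v=0$. For complex $|z|\le1$ we have $|\int e^{zy}\nu(dy)-1|\le(e-2)v$. So the function $\psi_\nu(z)=\log\int e^{zy}\nu(dy)$ is analytic and bounded by $Cv$ in the unit disc. Cauchy's estimates give
\begin{equation}\label{cum}
\psi_\nu(\lambda)=v\big[\psi(\lambda)+\rho\,a(\nu)+O(\rho\lambda)\big],\quad
\psi_\nu'(\lambda)=v\big[\psi'(\lambda)+O(\lambda^{m-1})\big],\quad
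\psi_\nu''(\lambda)=v\big[1+O(\lambda)\big].
\end{equation}

The \emph{conjugate probability measure} is
\[
d\PP_\lambda=\exp\Big\{\lambda S_n-\sum_{i=1}^n\psi_{\mu_i}(\lambda)\Big\}\,d\PP,
\]
and $\EE_\lambda$ is the corresponding expectation. We first locate the minimum in the Chernoff bound.

\begin{lemma}\label{lemCh}
As $(1+x)/\sigma\to0$,
\[
\inf_{\lambda\ge0}\EE e^{\lambda(S_n-x\sigma)}=\exp\{-x^2/2+O(x^3/\sigma)\}.
\]
For $x>0$ the infimum is attained at a point $\overline\lambda\sim x/\sigma$.
\end{lemma}

\begin{proof}
For $x=0$ the infimum is $1$. By \eqref{cum} and (A),
\[
\EE e^{\lambda S_n}=\EE_\lambda\exp\Big\{\sum_{i=1}^n\psi_{\mu_i}(\lambda)\Big\}=\exp\big\{\sigma^2(\lambda^2/2+O(\lambda^3))\big\}.
\]
So, for $x>0$, the convex function $s\mapsto x^{-2}\log\EE\exp\{sx\sigma^{-1}(S_n-x\sigma)\}$ equals $s^2/2-s+O(x/\sigma)$ on $[0,2]$. Both assertions follow.
\end{proof}

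We now rescale time and space. Put $a_i=a(\mu_i)$, $\delta_i=\rho v_i\le\rho$, and
\begin{gather*}
\tau_k=\rho\big(\sigma^2-\langle S\rangle_k\big),\qquad
X_k=\sqrt\rho\,\Big(S_k-x\sigma+\psi'(\lambda)\big(\sigma^2-\langle S\rangle_k\big)\Big),\\
A_k=\sum_{i\le k}\big(\psi_{\mu_i}(\lambda)-v_i\psi(\lambda)\big).
\end{gather*}
The sequences $a_i,\delta_i,\tau_i$ and $A_i$ are predictable. We regard $\tau_k$ as the remaining time, since $\tau_{i-1}-\tau_i=\delta_i$ and $\tau_n=0$. Under $\PP_\lambda$, the r.v.\ $\xi_i$ has conditional mean $\psi_{\mu_i}'(\lambda)$ and conditional variance $\psi_{\mu_i}''(\lambda)$. Hence, by \eqref{cum}, the increments $\zeta_i=X_i-X_{i-1}$ satisfy, for small $\lambda$,
\begin{equation}\label{incr}
|\zeta_i|\le2\sqrt\rho,\qquad
\EE_\lambda(\zeta_i|\F_{i-1})=O(h\delta_i),\qquad
\EE_\lambda(\zeta_i^2|\F_{i-1})=\delta_i\big(1+O(\lambda)\big),
\end{equation}
and also
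\begin{equation}\label{incrA}
A_i-A_{i-1}=\delta_i\big(a_i+O(\lambda)\big),\qquad |A_i-A_{i-1}|\le2\delta_i .
\end{equation}
Let $g(y)=h^{-1}e^{-y/h}\one_{\{y\ge0\}}$, which is a probability density. Since $\lambda(S_n-x\sigma)=X_n/h$, the change of measure gives
\begin{equation}\label{ratio}
R_\lambda:=\frac{\PP(S_n\ge x\sigma)}{\EE e^{\lambda(S_n-x\sigma)}}
=h\,\frac{\EE_\lambda\big(e^{A_n}g(X_n)\big)}{\EE_\lambda e^{A_n}} .
\end{equation}
We have $R(x)=R_{\overline\lambda}\ge R_\lambda$ for every $\lambda$.

The density $g$ is concentrated on the small scale $h$, so we need a local limit estimate.

\begin{lemma}\label{lemLLT}
For every $L>0$ there is a constant $C_L$ such that, for all sufficiently small $\lambda$ and every stopping time $j$, on the event $\{0<\tau_j\le L\}$,
\[
\Big|\EE_\lambda\big(g(X_n)|\F_j\big)-p_{\tau_j}(X_j)\Big|\le C_L\sqrt{\frac{\lambda}{\tau_j}}+\frac{h}{\tau_j}.
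\]
\end{lemma}

\begin{proof}
The argument uses only \eqref{incr}, the predictability of $\delta_i\in[0,\rho]$, and $\tau_n=0$. These properties are preserved under conditioning on $\F_j$, so we may take $j=0$. Write $\tau=\tau_0$ and $t_k=\tau-\tau_k$. For $0\le s\le\tau$ put
\[
N(s)=\max\{k\le n:\ t_k\le s\},\qquad Y(s)=X_{N(s)} .
\]
Then $\{i\le N(s)\}\in\F_{i-1}$ and $0\le s-t_{N(s)}\le\rho$. Let $r_0=\lambda h^2=\rho/\lambda$. We may assume that $r_0\ge4\rho$. Define
\[
Q=\sup\Big\{\sqrt{r+s}\;\EE_\lambda\,p_r\big(Y(s)-z\big):\ r\ge r_0,\ 0\le s\le\tau,\ z\in\RR\Big\}<\infty .
\]

Fix such $r,s,z$, and let $H_k=p_{r+s-t_k}(X_k-z)$ for $k\le N(s)$. If $q,q'\ge4\rho$, $|q-q'|\le\rho$ and $|y-y'|\le2\sqrt\rho$, then
\[
\big|p_{q'}^{(l)}(y')\big|\le Cq^{-l/2}p_{2q}(y),\qquad 1\le l\le4 .
\]
We expand $H_i-H_{i-1}$ to the second order in space and to the first order in time. The main terms cancel in conditional expectation, because $\partial_qp_q=\frac12p_q''$. Also $Y(t)=X_{i-1}$ for $t_{i-1}\le t<t_i$. Thus \eqref{incr} gives, on $\{i\le N(s)\}$,
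\[
\big|\EE_\lambda(H_i-H_{i-1}|\F_{i-1})\big|
\le C\int_{t_{i-1}}^{t_i}\omega(r+s-t)\,p_{2(r+s-t)}\big(Y(t)-z\big)\,dt,
\]
where $\omega(q)=hq^{-1/2}+\lambda q^{-1}+\sqrt\rho\,q^{-3/2}$. For $t\le s$, the definition of $Q$ yields
\[
\EE_\lambda\,p_{2(r+s-t)}\big(Y(t)-z\big)\le\frac{Q}{\sqrt{2(r+s)-t}}\le\frac Q{\sqrt{r+s}} .
\]
Moreover,
\[
\int_r^{r+s}\omega(q)\,dq\le2h\sqrt L+\lambda\log\Big(1+\frac L{r_0}\Big)+2\sqrt{\frac\rho{r_0}}\le C_L\sqrt\lambda .
\]
Summing over $i\le N(s)$, we obtain
\begin{equation}\label{boot}
\big|\EE_\lambda H_{N(s)}-p_{r+s}(X_0-z)\big|\le C_L\frac{Q\sqrt\lambda}{\sqrt{r+s}} .
\end{equation}
Since $p_r\le\sqrt2\,p_{r'}$ for $r\le r'\le2r$, we have $p_r(Y(s)-z)\le\sqrt2H_{N(s)}$. Therefore $Q\le\pi^{-1/2}+C_LQ\sqrt\lambda$, and so $Q\le1$ for small $\lambda$.

Now take $s=\tau$ and $r=r_0$, so that $H_{N(s)}=p_{r_0}(X_n-z)$. Integrating \eqref{boot} against $g(z)\,dz$ gives
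\[
\big|\EE_\lambda G_{r_0}g(X_n)-G_{r_0+\tau}g(X_0)\big|\le C_L\sqrt{\lambda/\tau}.
\]
The density $G_{r_0}g$ has first absolute moment at most $2h$, and $\|p_\tau'\|_\infty\le1/(2\tau)$. Hence $|G_{r_0+\tau}g-p_\tau|\le h/\tau$. Finally, the inequality $|\one_{\{t\ge0\}}-\Phi(t)|\le\frac12e^{-t^2/2}$ implies
\[
|g(y)-G_{r_0}g(y)|\le\frac12\sqrt{2\pi r_0}\int p_{r_0}(y-z)\,|dg|(z).
\]
The total variation of $g$ is $2/h$, so $\EE_\lambda|g-G_{r_0}g|(X_n)\le Q\sqrt{2\pi\lambda/\tau}$. These three estimates prove the lemma.
\end{proof}

We shall also use the following consequence of \eqref{incr}, \eqref{incrA} and Taylor's formula. Let $f(t,y)$ be a fixed function on a strip $I\times\RR$ such that $f,f_t,f_y,f_{yy}$ and $f_{yyy}$ are bounded and uniformly continuous. If $\tau_{i-1},\tau_i\in I$, then, as $\lambda\to0$,
\begin{equation}\label{step}
\EE_\lambda\big(e^{A_i}f(\tau_i,X_i)|\F_{i-1}\big)
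=e^{A_{i-1}}\Big\{f+\delta_i\Big[\tfrac12f_{yy}-f_t+a_if+o(1)\Big]\Big\}(\tau_{i-1},X_{i-1}).
\end{equation}

For $c>0$ and a stopping time $j$, put
\[
V_j=\EE_\lambda\Big(e^{A_n-A_j}\big(g(X_n)-c\big)\Big|\F_j\Big).
\]
By \eqref{ratio}, the difference $R_\lambda-ch$ has the same sign as
\begin{equation}\label{sign}
V_0=\EE_\lambda\big(e^{A_j}V_j\big).
\end{equation}
The next result connects $V_j$ with equation \eqref{mild}.

\begin{theorem}\label{th4}
Fix $c>0$ and $0<L_0<L_1$. Let $j$ be a stopping time with $L_0\le\tau_j\le L_1$. Then, as $\lambda\to0$,
\[
V_j\le u_c(\tau_j,X_j)+o(1).
\]
Moreover, $V_j=u_c(\tau_j,X_j)+o(1)$ provided that
\begin{equation}\label{feedback}
\big|a_i-\one_{\{u_c(\tau_{i-1},X_{i-1})>0\}}\big|\le\lambda
\qquad\mbox{whenever } i>j \mbox{ and } \tau_{i-1}\ge\rho .
\end{equation}
\end{theorem}

\begin{proof}
Fix $0<s<\min\{L_0,1\}$. In this proof the constants in $O(\cdot)$ do not depend on $s$, and $o(1)$ refers to $\lambda\to0$ with $s$ fixed. Let $k$ be the first index with $\tau_k\le s$. Then $k>j$, and $s/2\le\tau_k\le s$ for small $\lambda$. By \eqref{incrA}, $|A_n-A_k|\le2s$. Lemma \ref{lemLLT} and \eqref{ub} therefore give
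\begin{equation}\label{terminal}
V_k=p_{\tau_k}(X_k)-c+O(\sqrt s)+o(1)=u_c(\tau_k,X_k)+O(\sqrt s)+o(1).
\end{equation}

Put $f(t,\cdot)=G_\eta u_c(t,\cdot)$ on the strip $[s/2,L_1]\times\RR$. By uniform continuity, we can fix $\eta>0$ such that $|f-u_c|\le s$ and $|G_\eta u_c^+-u_c^+|\le s$ on this strip. By \eqref{mild}, $f_t=\frac12f_{yy}+G_\eta u_c^+$. So $f$ has the regularity required in \eqref{step}, and the square bracket there equals $a_iu_c-u_c^++O(s)+o(1)$.

We sum \eqref{step} over $j<i\le k$, using $|A_i-A_j|\le2L_1$ and $\sum_{i>j}\delta_i\le L_1$. Since $V_j=\EE_\lambda(e^{A_k-A_j}V_k|\F_j)$, it follows from \eqref{terminal} that
\[
V_j=u_c(\tau_j,X_j)-\EE_\lambda\bigg(\sum_{j<i\le k}e^{A_{i-1}-A_j}\,\delta_i\,\big(u_c^+-a_iu_c\big)(\tau_{i-1},X_{i-1})\,\bigg|\,\F_j\bigg)+O(\sqrt s)+o(1).
\]
The sum is nonnegative, because $0\le a_i\le1$. Under \eqref{feedback} it is $o(1)$, because $u_c$ is bounded on the strip. We conclude by letting first $\lambda\to0$ and then $s\to0$.
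\end{proof}

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{sec4}

Theorem \ref{th1} is a particular case of Theorem \ref{th2}, so we start with the latter.

\begin{proof}[Proof of Theorem \ref{th2}]
It suffices to consider a sequence of pairs $(x,\sigma)$ with $(1+x)/\sigma\to0$, along which $T\to T_0\in[0,\infty]$ and $x$ either stays bounded or tends to infinity.

If $x$ is bounded, then $T_0=0$. In this case \eqref{cramer} and Lemma \ref{lemCh} give $R(x)\sim\Theta(x)$ uniformly over the class.

From now on let $x\to\infty$. For any $\lambda\sim x/\sigma$ we have
\begin{equation}\label{scales}
\tau_0\sim T,\qquad h=\frac{\sqrt{\tau_0}}{\lambda\sigma}\sim\frac{\sqrt T}{x},\qquad \Theta(x)U(T)\sim c(T)\,h .
\end{equation}
For upper bounds we take $\lambda=\overline\lambda$ from Lemma \ref{lemCh}, so that $R(x)=R_\lambda$. For lower bounds we take the solution $\lambda=\lambda_x\sim x/\sigma$ of $\psi'(\lambda)=x/\sigma$. Then $X_0=0$ and $R(x)\ge R_\lambda$. Note that $\lambda_x$ does not depend on the martingale.

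\medskip\noindent
\emph{Step 1: the case $T_0=0$.} Here $|A_n|\le2\tau_0\to0$ and $h/\sqrt{\tau_0}\sim1/x\to0$. By \eqref{ratio} and Lemma \ref{lemLLT},
\[
R_\lambda=\frac1{\sqrt{2\pi}\,x}\Big(e^{-X_0^2/(2\tau_0)}+o(1)\Big).
\]
The two choices of $\lambda$ show that $R(x)\sim\Theta(x)$ uniformly over the class.

\medskip
In the remaining steps $T_0>0$, and we write $c(\infty)=c_*$. Then $c(T)\to c(T_0)\in(0,\infty)$. By \eqref{scales}, both \eqref{main} and \eqref{large} will follow once we prove that $xM_\D(x,\sigma)/\sqrt T\to c(T_0)$.

\medskip\noindent
\emph{Step 2: the upper bound.} Let $c>c(T_0)$, and take any martingale of the class. If $T_0<\infty$, put $L=T_0$ and $j=0$. If $T_0=\infty$, fix $L$ with $c(L)<c$, and let $j$ be the first index with $\tau_j\le L$. In both cases $\tau_j=L+o(1)$ and $u_c(L,0)<0$. By Theorem \ref{th4} and Lemma \ref{lemU}, eventually
\[
V_j\le u_c(L,0)+o(1)<0 .
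\]
By \eqref{sign}, $R(x)<ch$. Hence $\limsup xM_\D(x,\sigma)/\sqrt T\le c$.

\medskip\noindent
\emph{Step 3: construction of the martingales.} Let $\lambda=\lambda_x$. By (B), there are non-degenerate laws $\nu_0,\nu_1\in\D$ with $a(\nu_0)\le\lambda$ and $a(\nu_1)\ge1-\lambda$. A Borel function $\chi(t,y)$ with values in $\{0,1\}$ defines a martingale as follows. As long as $\sigma^2-\langle S\rangle_{i-1}\ge1$, that is, $\tau_{i-1}\ge\rho$, we draw $\xi_i$ from the law
\[
\nu_{\chi(\tau_{i-1},X_{i-1})}.
\]
This phase lasts a bounded number of steps and leaves a variance in $[0,1)$. In the first case of (C), we add one step with exactly that variance, followed by zero steps up to a deterministic time $n$. In the second case, we continue with $\nu_0$ up to $n=\sigma^2/v$. The resulting martingale satisfies (A), and its conditional laws belong to $\D$.

\medskip\noindent
\emph{Step 4: the lower bound for $T_0<\infty$.} Let $0<c<c(T_0)$, and take $\chi=\one_{\{u_c>0\}}$. Then \eqref{feedback} holds with $j=0$. Theorem \ref{th4} gives $V_0\to u_c(T_0,0)>0$. Thus $R(x)>ch$ eventually.

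\medskip\noindent
\emph{Step 5: the lower bound for $T_0=\infty$.} Let $0<c<c_*$. Put
\[
q=\frac1{4e},\qquad f(y)=e^{-y^2/2}-q,\qquad \chi_0(y)=\one_{\{|y|\le\sqrt2\}} .
\]
Since $\frac12(y^2-1)+\chi_0(y)\ge\frac12$ and $q\chi_0(y)\le\frac14e^{-y^2/2}$, we have
\begin{equation}\label{lyap}
\tfrac12f''+\chi_0f\ge\tfrac14f+\tfrac q4 .
\end{equation}
Let $\Lambda=2(c+1)/q$. For $|y|\ge3$ we have $f(y)\le-q/2$, and hence $\Lambda f(y)+1\le-c\le u_c(t,y)$ for every $t$. By Lemma \ref{lemIgn}, we can fix $L$ such that $u_c(L,y)\ge\Lambda+1$ for $|y|\le3$. Therefore
\begin{equation}\label{dominate}
u_c(L,y)\ge\Lambda f(y)+1\qquad\mbox{for all } y\in\RR .
\end{equation}
We use the martingale of Step 3 with
\[
\chi(t,y)=\begin{cases}\chi_0(y)&\mbox{if } t>L,\\ \one_{\{u_c(t,y)>0\}}&\mbox{if } t\le L.\end{cases}
\]

Let $j$ be the first index with $\tau_j\le L$, so that $\tau_j=L+o(1)$. Put $Z_k=e^{A_k+(\tau_k-L)/4}f(X_k)$. Apply \eqref{step} to the function $f(y)$, and use $e^{-\delta_i/4}=1-\delta_i/4+O(\delta_i^2)$. On $\{i\le j\}$ this gives
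\[
\EE_\lambda(Z_i-Z_{i-1}|\F_{i-1})
=e^{A_{i-1}+(\tau_{i-1}-L)/4}\,\delta_i\Big[\big(\tfrac12f''+\chi_0f-\tfrac14f\big)(X_{i-1})+o(1)\Big].
\]
By \eqref{lyap}, the right-hand side is nonnegative for all small $\lambda$, however large $\tau_0$ is. Hence $\EE_\lambda Z_j\ge Z_0>0$.

After time $j$, condition \eqref{feedback} holds. By Theorem \ref{th4} and \eqref{dominate}, eventually
\[
V_j=u_c(L,X_j)+o(1)\ge\Lambda\,e^{(\tau_j-L)/4}f(X_j).
\]
It follows from \eqref{sign} that $V_0\ge\Lambda\,\EE_\lambda Z_j>0$. So again $R(x)>ch$ eventually.

Steps 4 and 5 give $\liminf xM_\D(x,\sigma)/\sqrt T\ge c$ for every $c<c(T_0)$. Together with Step 2, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\D$ be the family of all centered laws on $[-1,1]$. It satisfies (C), and $|\kappa_3|\le\kappa_2$ on $\D$. For $0<v\le1$, the centered law on $\{-v,1\}$ has $\kappa_3/\kappa_2=1-v$, and its mirror image has $\kappa_3/\kappa_2=v-1$. So (B) holds with $m=3$, $\gamma_3=-1$ and $\Delta=2$. Theorem \ref{th2} applies with $T=x^3/(3\sigma)$.
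\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
By Theorem \ref{th1}, there is an absolute $\varepsilon>0$ such that $M(x,\sigma)\le2\Theta(x)U(x^3/(3\sigma))$ whenever $1+x\le\varepsilon\sigma$. We take $\varepsilon$ so small that \eqref{cramer} and Lemma \ref{lemCh} also apply in this range. If $1+x>\varepsilon\sigma$, then \eqref{martal} follows from $R(x)\le1$.

Let $1+x\le\varepsilon\sigma$. If $x\ge\sigma^{1/3}$, we use $\Theta(x)\le1/(\sqrt{2\pi}x)$ and the monotonicity of $c(t)$ to get $R(x)\le2c(1/3)\sqrt{x/(3\sigma)}$. If $x<\sigma^{1/3}$, then \eqref{cramer} and Lemma \ref{lemCh} give
\[
R(x)\le\Theta(x)+C\,\frac{x^2+\log\sigma}{\sigma}\le\Theta(x)+C\sqrt{\frac{1+x}\sigma}.
\]
This proves \eqref{martal}. The last assertion follows from \eqref{large}, since $\Theta(x)\ll\sqrt{x/\sigma}$ for $x\gg\sigma^{1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
A symmetric law on $[-1,1]$ with variance $v>0$ has $\kappa_3=0$ and fourth moment in $[v^2,v]$. So $-2v\le\kappa_4/\kappa_2\le1-3v$. The value $-2$ is attained by the Rademacher law, and $1-3v$ by a law on $\{-1,0,1\}$. Hence $m=4$, $\Delta=3$ and $T=x^4/(8\sigma^2)$, which gives (i).

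In (ii), the integer $m$ exists because a law on $[-1,1]$ is determined by its moments. The cumulants of order below $m$ coincide, and those of order $m$ differ by the same amount as the $m$th moments. So (B) and (C) hold.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec5}

We build the sequence from independent cycles, inside which $S_k-ky$ has bounded oscillation. The weights are chosen so that the moment generating function is dominated by a single long cycle. This mechanism is borrowed from renewal models of phase transitions, as in Hofbauer \cite{Hof77}. For other mixing sequences with irregular large deviations, see Bryc and Dembo \cite{BD96}. In this section the constants depend on $y$.

Let $\nu_1$ give the masses $1/3$ and $2/3$ to the points $1$ and $-1/2$, and let $\nu_0$ be its mirror image. Both laws are centered and have variance $1/2$. Put $\phi_k(\lambda)=\int e^{\lambda(z-y)}\nu_k(dz)$. For $\lambda>0$,
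\[
\phi_1(\lambda)-\phi_0(\lambda)=\tfrac23e^{-\lambda y}\big(\sinh\lambda-2\sinh(\lambda/2)\big)>0 .
\]
Since $0<y<1/2$, both functions attain their minima at positive points. From now on $\lambda$ is the minimizer of $\phi_0$, so that $\phi_0(\lambda)<\min\phi_1$.

Consider integers $N$ for which $N(1+2y)/3$ and $2N(1+y)/3$ are integers. For such $N$, the probability $s_k$ that $N$ independent r.v.s with law $\nu_k$ have sum exactly $Ny$ is positive, for $k=0,1$. By Stirling's formula, $s_1^{1/N}\to\min\phi_1$ as $N\to\infty$. We fix $N$ such that $s_1\ge4\phi_0(\lambda)^N$, and put
\[
r=s_1^{1/N},\qquad \beta=s_0/s_1,\qquad \alpha=\log_2(1/\beta),\qquad b(k)=(1+k)^{-\alpha}.
\]
Then $\phi_0(\lambda)<r<1$. Since $s_0\le\phi_0(\lambda)^N$, we also have $\beta\le1/4$ and $\alpha\ge2$.

Let $K$ be a large integer. A \emph{cycle} starts with one step drawn from $\nu_0$ and continues with blocks of $N$ independent steps. The $l$th block uses the law $\nu_0$ if $l\le K$ or $l\in\{2K,4K,8K,\dots\}$, and the law $\nu_1$ otherwise. A block \emph{succeeds} if its sum equals $Ny$. The cycle ends with the first block that fails. Let $\ell$ be the length of the cycle, and let $W$ be the sum of $\xi_i-y$ over the cycle.

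Denote by $z(l)$ the number of blocks that use $\nu_0$ among the first $l$. Thus $z(l)=l$ for $l\le K$, and $z(l)=K+\lfloor\log_2(l/K)\rfloor$ for $l\ge K$. We have
\begin{equation}\label{success}
\PP(\mbox{the first $l$ blocks succeed})=r^{Nl}\beta^{z(l)},\qquad C^{-1}b(l)\le\beta^{z(l)}\le Cb(l),
\end{equation}
where $C$ may depend on $K$.

\begin{lemma}\label{lemRen}
Put $f(k)=r^{-k}\EE\big(e^{\lambda W}\one_{\{\ell=k\}}\big)$ and $F=\sum_{j\ge0}f^{*j}$. If $K$ is large enough, then $F(k)\le Cb(k)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
A cycle with $l$ successes has length $k=1+(l+1)N$, and the successful blocks contribute nothing to $W$. If block $l+1$ uses the law $\nu_\iota$, then
\[
f(k)\le\frac{\phi_0(\lambda)}r\,\beta^{z(l)}\,\frac{\phi_\iota(\lambda)^N}{s_1}\le\beta^{z(l)}\,\frac{\phi_\iota(\lambda)^N}{s_1}.
\]
For $l<K$ we have $\iota=0$. Also $\sum_{l\ge K}\beta^{z(l)}=\sum_{i\ge0}2^iK\beta^{K+i}\le2K4^{-K}$. Hence, for $K$ large enough,
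\[
\sum_kf(k)\le\frac14\sum_{l<K}4^{-l}+2K4^{-K}\,\frac{\phi_1(\lambda)^N}{s_1}\le\frac12 .
\]
Fix such a $K$. By \eqref{success}, $f(k)\le Ck^{-\alpha}$. If $j$ positive integers have sum $k$, one of them is at least $k/j$. Therefore $f^{*j}(k)\le Cj\,2^{1-j}(k/j)^{-\alpha}$ for $j,k\ge1$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Concatenate independent cycles. Let $\Xi_k$ be the list of the steps made up to time $k$ in the current cycle, where the list is emptied when a cycle ends. We call $k$ a \emph{renewal time} if $\Xi_k$ is empty.

The pairs $(\xi_k,\Xi_k)$ form a Markov chain with countably many states. From any state, a renewal occurs within $2N$ steps with probability at least $1-s_1$. The coprime numbers $1+N$ and $1+2N$ are both possible values of $\ell$. So there is an integer $k_0$ such that the probability of a renewal after exactly $k_0$ steps is bounded below, uniformly in the initial state. Thus the chain satisfies Doeblin's minorization condition, and its stationary version is exponentially $\varphi$-mixing. We take this version. Given the past of the chain, $\xi_i$ has law $\nu_0$ or $\nu_1$. Hence, with $\F_i=\sigma(\xi_1,\dots,\xi_i)$, we have $\EE(\xi_i|\F_{i-1})=0$ and $\EE(\xi_i^2|\F_{i-1})=1/2$.

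We first bound the moment generating function from above. By \eqref{success}, $\PP(\ell>k)\le Cr^kb(k)$. The first renewal time $D\ge0$ has the law $\PP(D=k)=\PP(\ell>k)/\EE\ell$. Since $r<1$, it follows that $\PP(D\ge k)\le Cr^kb(k)$. The sum of $\xi_i-y$ over any interval contained in one cycle is at most $2N+1$, because complete successful blocks contribute zero. We decompose according to the first and the last renewal times in $[0,n]$, and treat the event $\{D>n\}$ separately. This gives
\[
r^{-n}\,\EE e^{\lambda(S_n-ny)}\le Cb(n)+C\,(b*F*b)(n).
\]
Since $\alpha\ge2$, we have $b*b\le Cb$. By Lemma \ref{lemRen},
\begin{equation}\label{mgfup}
\EE e^{\lambda(S_n-ny)}\le Cr^nb(n).
\end{equation}

Next we bound the tail from below. Let $l=\lfloor(n-1)/N\rfloor$. Consider the event that $D=0$, the first step is positive, the first $l$ blocks succeed, and the remaining $n-1-lN<N$ steps are positive. Every positive step is at least $1/2>y$, so $S_n>ny$ on this event. By \eqref{success},
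\[
\PP(S_n\ge ny)\ge\frac{3^{-N}}{\EE\ell}\;r^{Nl}\beta^{z(l)}\ge C^{-1}r^nb(n).
\]
Comparing this with \eqref{mgfup} proves the theorem.
\end{proof}

\end{document}
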